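# On Lebesgue Differentiation and the Pointwise Cover–Hart Theorem under a Bounded Distortion of the Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devroye has shown that in Euclidean space the probability of error of the nearest neighbor rule at $x$ tends to $2\eta(x)(1-\eta(x))$ for almost all $x$, whatever the distribution. His proof rests on Lebesgue's differentiation theorem, and both results are now known to fail in Hilbert space. We show that a bounded distortion of the distance restores both in *every* separable metric space $(S,d)$. For each Borel measure $\mu$ that is finite on bounded sets, there is a quasi-metric $\rho$, depending on $\mu$, with $d\le\rho\le1296\,d$, whose balls satisfy the weak $(1,1)$ maximal inequality with constant 12. No doubling or dimension condition is needed.

We also show that the knowledge of $\mu$ cannot be replaced by data. In infinite-dimensional Hilbert space, every rule that selects neighbors within a constant factor of the nearest distance, using only a finite sample and no labels, fails the pointwise theorem for some noiseless problem.

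**Index Terms**—Approximate nearest neighbor, differentiation of measures, inequality of Cover and Hart, maximal inequality, metric space, nonparametric discrimination.

## I. Introduction

Let $(S,d)$ be a separable metric space with closed balls $B(x,r)$, and let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent identically distributed elements of $S\times\{0,1\}$. We write $\mu$ for the distribution of $X$, and

$$\eta(x)=P\{\theta=1\mid X=x\},\qquad R^*=E\{\min(\eta(X),1-\eta(X))\}.$$

The rules considered here select $k=k_n$ distinct indexes from $\{1,\dots,n\}$ without looking at the labels. They estimate $\theta$ by the majority $\hat\theta$ of the selected labels. Put

$$r_n(x)=P\{\hat\theta\ne\theta\mid X=x\},\qquad L_n=P\{\hat\theta\ne\theta\mid X_1,\theta_1,\dots,X_n,\theta_n\}.$$

For the nearest neighbor rule, Cover and Hart [5] proved under continuity conditions that

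$$E\{L_n\}\to L:=2E\{\eta(X)(1-\eta(X))\}\le2R^*(1-R^*).\tag{1}$$

In Euclidean space the conditions can be dropped (Stone [17], Devroye [6]). Devroye obtained the finer statement

$$r_n(x)\to2\eta(x)(1-\eta(x))\quad\text{for almost all }x\ (\mu)\tag{2}$$

from the differentiation theorem for $\mu$. In his Remark 3 he raised the matter of extending his proofs to separable metric spaces.

For the given distance there is no such extension. Preiss [15] found a Gaussian measure on Hilbert space for which differentiation fails. By a recent criterion of Wang *et al.* [18], it fails even for Brownian motion in $L^2[0,1]$. Cérou and Guyader [2] showed that nearest neighbor rules can be inconsistent. Pestov [14] proved that, among complete separable spaces, differentiation for all measures and the Cover–Hart bound $2R^*$ for all distributions each characterize the spaces of sigma-finite Nagata dimension.

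Other rules have an integrated error that tends to $R^*$ in every separable metric space [8], [9], and fixed nested partitions give pointwise results through the martingale theorem. These rules do not guarantee that the points they consult are nearly the closest ones. Call a rule *$C$-approximate* if every selected point lies within $C$ times the $k$th smallest of $d(x,X_1),\dots,d(x,X_n)$ from $x$. Such a rule inherits, up to the factor $C$, every bound on nearest neighbor distances.

We ask whether (2) can hold for all $\eta$ with a $C$-approximate rule. If $\mu$ is known, the answer is yes in every separable metric space, with one absolute constant $C$ (Theorem 3). The reason is that every such space has a dimension-free maximal inequality, and hence a differentiation theorem, once its distance is distorted by a bounded factor (Theorem 1). If $\mu$ is known only through a finite sample, the answer in Hilbert space is no for every $C$ (Theorem 4).

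## II. The Basic Theorem

In this section $\mu$ is any nonzero Borel measure that is finite on bounded sets. By separability its support has full measure. We replace $S$ by the support, so that $0<\mu(B(x,r))<\infty$ for all $x$ and all $r>0$.

**Theorem 1:** There is a symmetric Borel function $\rho$ on $S\times S$ with

$$d\le\rho\le1296\,d\tag{3}$$

whose balls $U(x,r)=\{y:\rho(x,y)\le r\}$ have the following properties.

a) For every finite Borel measure $\nu$, the maximal function $M\nu(x)=\sup_{r>0}\nu(U(x,r))/\mu(U(x,r))$ satisfies

$$\mu\{M\nu>\lambda\}\le12\,\nu(S)/\lambda,\qquad\lambda>0.\tag{4}$$

b) If $f$ is integrable on bounded sets, then for almost all $x$ $(\mu)$,

$$\lim_{r\downarrow0}\frac1{\mu(U(x,r))}\int_{U(x,r)}|f(y)-f(x)|\,\mu(dy)=0.\tag{5}$$

We write $Mf$ for $M\nu$ when $d\nu=|f|\,d\mu$. Theorem 1 comes from the following structure theorem, which is proved in the Appendix. Throughout, $s_j=18^{-j}$ for $j\in\mathbb Z$.

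**Theorem 2:** There are two sequences $(\mathcal P_j^0)_{j\in\mathbb Z}$ and $(\mathcal P_j^1)_{j\in\mathbb Z}$ of countable Borel partitions of $S$ such that $\mathcal P^a_{j+1}$ refines $\mathcal P^a_j$, the cells of $\mathcal P^a_j$ have diameter at most $36s_j$, and

$$\max_{a\in\{0,1\}}\mu(Q_j^a(x))\ge\tfrac12\,\mu(B(x,s_j))\quad\text{for all }x\text{ and all }j.\tag{6}$$

Here $Q_j^a(x)$ is the cell of $\mathcal P_j^a$ that contains $x$.

*Proof of Theorem 1:* With $\inf\emptyset=\infty$, define

$$d_a(x,y)=\inf\{36s_j:\ y\in Q_j^a(x)\},\qquad\rho=\min(1296\,d,\ d_0,\ d_1).$$

The function $\rho$ is symmetric and Borel. Since $d_a\ge d$, it satisfies (3). When $36s_j\le r<36s_{j-1}$, we have

$$U(x,r)=B(x,r/1296)\cup Q_j^0(x)\cup Q_j^1(x),\qquad r/1296<s_j/2.\tag{7}$$

By right continuity, the supremum defining $M\nu$ can be taken over rational $r$, so $M\nu$ is measurable.

Suppose that $\nu(U(x,r))>\lambda\mu(U(x,r))$. One of the three sets in (7) then has $\nu$-measure greater than $\lambda\mu(U(x,r))/3$. By (6), $\mu(U(x,r))\ge\mu(B(x,s_j))/2$. Hence either

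$$\nu(Q_j^a(x))>\tfrac\lambda3\,\mu(Q_j^a(x))\tag{8}$$

for some $a$, or

$$\nu(B(x,s_j/2))>\tfrac\lambda6\,\mu(B(x,s_j)).\tag{9}$$

Restrict attention to $j\ge j_0$. For each $a$, the maximal cells satisfying (8) are disjoint. Their union therefore has $\mu$-measure at most $3\nu(S)/\lambda$.

For $j=j_0,j_0+1,\dots$ in turn, choose a maximal family of balls $B(x,s_j/2)$ that satisfy (9) and are disjoint from each other and from those chosen before. The chosen balls have positive $\nu$-measure, so there are countably many. Any ball $B(x,s_j/2)$ satisfying (9) meets a chosen ball $B(x',s_{j'}/2)$ with $j'\le j$, and then $x\in B(x',s_{j'})$. The points $x$ satisfying (9) thus have measure at most

$$\sum\mu(B(x',s_{j'}))\le6\nu(S)/\lambda.$$

Adding the three bounds and letting $j_0\to-\infty$ gives (4).

For b), we may assume that $f$ has bounded support. Choose a continuous integrable $g$ with $\int|f-g|\,d\mu<\delta$. Since $U(x,r)\subseteq B(x,r)$, the upper limit in (5) is at most $M(f-g)(x)+|f(x)-g(x)|$. This exceeds $2\lambda$ on a set of measure at most $13\delta/\lambda$. Let $\delta\to0$, and then $\lambda\to0$. ∎

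*Note:* Nested partitions built from nets go back to Christ [3] and others. In geometrically doubling spaces, finitely many such sequences suffice for every ball to be *contained* in a cell of comparable diameter [10]. The number required grows with the dimension, and is $N+1$ in $\mathbb R^N$ [4]. Theorem 2 says that two always suffice if the cell need only contain the center and have half the *mass* of the ball.

The estimate for (9) is the known inequality for the modified maximal function [13], [16]. That function divides by the mass of a larger ball, and so does not by itself yield differentiation. Naor and Tao [12] used nested partitions to prove maximal inequalities under doubling-type conditions. Le Donne and Rigot [11] showed that a change of distance restores the Besicovitch covering property in the Heisenberg groups.

*Remark 1:* One sequence of partitions is not enough, whatever the constants. On the integers let $\mu(\{i\})=T^i$ with $T\ge2$. If $x$ is the largest point of a bounded cell $Q$, then $\mu(Q)\le2T^x\le(2/T)\,\mu(B(x,1))$.

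*Remark 2:* Theorem 1 applies with the same constants to Wiener measure and to Lebesgue measure on $\mathbb R^N$ under any norm. For undistorted cubes in $\mathbb R^N$, the best constant in (4) tends to infinity with $N$ [1].

*Remark 3:* The function $\rho$ is the minimum of a multiple of $d$ and two ultrametrics, which may take the value $\infty$. By (3) it obeys the triangle inequality up to a constant factor. It need not be continuous, and we do not know whether it can always be chosen to be a metric. We have not optimized the number 1296. By [15], it cannot be replaced by 1.

## III. The Probability of Error

Let $\mu$ again be the distribution of $X$, and take $\rho$ from Theorem 1. The *$\rho$-rule* orders the sample by increasing values of $\rho(x,X_i)$, breaking ties by index, and selects the first $k$ points $X^x_{(1)},\dots,X^x_{(k)}$. By (3) it is 1296-approximate. The selection depends on $\mu$ but not on $\eta$.

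**Theorem 3:** In every separable metric space, and for *all* distributions of $(X,\theta)$, the $\rho$-rule has the following properties.

a) If $k=1$, then (2) and (1) hold. If in addition $\mu$ has no atoms, then $L_n\to L$ in probability.

b) If $k\to\infty$ and $k/n\to0$, then $r_n(x)\to\min(\eta(x),1-\eta(x))$ for almost all $x$ $(\mu)$, and $E\{L_n\}\to R^*$.

*Proof:* With Theorem 1 in hand we can follow Devroye [6], [7]. Fix $x$. The probability that $i$ is selected, given $X_i=y$, is a nonincreasing function of $\rho(x,y)$. There is thus a nonincreasing function $w$ such that, for Borel $\varphi\ge0$,

$$E\Big\{\frac1k\sum_{i=1}^k\varphi(X^x_{(i)})\Big\}=\int\varphi(y)\,w(\rho(x,y))\,\mu(dy)=\int_0^\infty\!\!\int_{\{w(\rho(x,\cdot))>v\}}\varphi\,d\mu\,dv .$$

Each nonempty set of integration on the right is a ball $U(x,r)$ or a monotone limit of such balls. Comparing with the case $\varphi=1$, we obtain for integrable $\varphi\geq 0$

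$$E\Big\{\frac1k\sum_{i=1}^k\varphi(X^x_{(i)})\Big\}\le M\varphi(x).\tag{10}$$

Apply this to $\varphi=|\eta-\eta(x)|\,I_{U(x,b)}$, where $b>0$. Then

$$E\Big\{\frac1k\sum_{i=1}^k|\eta(X^x_{(i)})-\eta(x)|\Big\}\le\sup_{0<r\le b}\frac{\int_{U(x,r)}|\eta-\eta(x)|\,d\mu}{\mu(U(x,r))}+P\{\rho(x,X^x_{(k)})>b\}.\tag{11}$$

The last term tends to 0, because $k/n\to0$ and $\mu(U(x,b))>0$. By (5), the left side of (11) tends to 0 for almost all $x$.

For $k=1$, the left side of (11) bounds $|r_n(x)-2\eta(x)(1-\eta(x))|$. This gives (2). Dominated convergence and Jensen's inequality give (1).

In case b), the average of the selected labels has conditional variance at most $1/(4k)$ given $X_1,\dots,X_n$. By (11) it tends to $\eta(x)$ in probability for almost all $x$, and b) follows.

Finally, let $k=1$, and let $A_i$ be the set of $x$ for which $i$ is selected. Then

$$L_n-L=\int\big(\eta(X^x_{(1)})-\eta(x)\big)(1-2\eta(x))\,\mu(dx)+\sum_{i=1}^n(\theta_i-\eta(X_i))\int_{A_i}(1-2\eta)\,d\mu .$$

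The first term tends to 0 in mean by (11). The second has second moment at most $E\{\sum_i\mu(A_i)^2\}$. This is the probability that two independent test points $X,X'$ select the same index. That event implies

$$d(X,X')\le1296\Big(\min_{i\le n}d(X,X_i)+\min_{i\le n}d(X',X_i)\Big).$$

The right side tends to 0 a.s., while $d(X,X')>0$ a.s. if $\mu$ has no atoms. ∎

*Remark 4:* By (4) and (10), for every integrable $f$,

$$\mu\Big\{x:\ \sup_nE\{|f(X^x_{(1)})|\}>\lambda\Big\}\le12\,E\{|f(X)|\}/\lambda .$$

This is a maximal counterpart of Stone's inequality [17], with a constant that does not depend on the space.

## IV. Rules That Do Not Know the Distribution

One might hope to estimate $\rho$ from the sample, perhaps with the help of many unlabeled points. We show that no procedure of this kind preserves the pointwise theorem.

Let $k_n$ be nondecreasing, with $1\le k_n\le n$ and $k_n/n\to0$. Let $m_n\ge n$ be any sequence of integers. An *empirical rule* selects $k_n$ distinct indexes from $\{1,\dots,n\}$ as a measurable function of $x$, of $X_1,\dots,X_{m_n}$, and of an independent random variable $V$. The function is the same for all distributions.

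**Theorem 4:** Let $S$ be an infinite-dimensional separable Hilbert space, and let $C\ge1$ and $\epsilon>0$. For every $C$-approximate empirical rule there are a nonatomic distribution $\mu$ of compact support and a Borel set $\Gamma$ with $\mu(\Gamma)\le\epsilon$ such that, when $\theta=I_\Gamma(X)$,

$$\limsup_{n\to\infty}r_n(x)=1\quad\text{for almost all }x\notin\Gamma\ (\mu).$$

Here $R^*=0$, so the pointwise limits in Theorem 3 are 0. The proof is postponed to the Appendix.

*Remark 5:* The counterexamples in [2] and [14] concern the exact nearest neighbors. Theorem 4 covers all approximation factors and all methods of selection that do not use the labels. In particular, it covers every distance within a bounded factor of $d$, whether fixed in advance or learned from $X_1,\dots,X_{m_n}$. The bad sample sizes depend on $x$, and the theorem makes no claim about $E\{L_n\}$.

*Remark 6:* The construction starts from a familiar example of nonnested partitions. Let a color be 0 with small probability, and otherwise be spread over many much rarer values $t$. If only membership in $\{0,t\}$ is matched, a point of color $t$ is nearly always matched to a point of color 0. We force such a matching for each $t$ at its own sample size. The color that determines $\theta$ is hidden among many others, and the rule has too few candidates to protect them all.

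## V. Lemmas Needed to Prove Theorems 2 and 4

In Lemmas 1 and 2, $\mu$ is as in Section II, $r>0$ is fixed, and $m(x)=\mu(B(x,r))$. Lemma 1 provides a net in which heavy balls come first.

**Lemma 1:** There is a countable set $Z\subseteq S$ with a linear order $\preceq$ such that

i) distinct points of $Z$ are more than $6r$ apart;

ii) each $z\in Z$ has only finitely many predecessors in any bounded set;

iii) every ball $B(x,8r)$ contains a point $z\in Z$ such that $m(z')\ge m(x)/2$ for all $z'\preceq z$.

Lemma 2 is the case of a single scale in Theorem 2. It tolerates errors of size $r$ in the location of a point, which allows the scales to be joined without any loss of mass.

**Lemma 2:** There are a countable set $Z\subseteq S$ and Borel maps $\pi^0,\pi^1:S\to Z$ such that

i) $d(y,\pi^a(y))\le17r$ for all $y$ and $a$;

ii) $\pi^a(B(x,r))$ is finite for all $x$ and $a$;

iii) for every $x$ there is an $a$ such that each $z\in\pi^a(B(x,r))$ satisfies $m(z)\ge m(x)/2$ and $\pi^a\equiv z$ on $B(z,2r)$.

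For Lemma 3, let $0<\alpha\le1/4$ and $0<p\le\alpha^2$. A *word* consists of $D$ independent letters, equal to 0, 1, 2 with probabilities $\alpha$, $p$, $1-\alpha-p$. Its *pattern* records which of its letters belong to $\{0,1\}$.

Let $W,W_1,\dots,W_n$ be independent words. Independently of them, *mark* each index $i\le n$ independently with probability $1/K$, where $K\ge1$. Let $h_i$ be the fraction of positions at which the patterns of $W$ and $W_i$ differ. Let $N_i$ be the fraction of positions at which $W$ has the letter 1 and $W_i$ does not have the letter 0.

**Lemma 3:** There are $\gamma\in(0,1)$, $c>0$ and $D_*$, depending only on $\alpha$ and $p$, such that if $D\ge D_*$ and $Ke^{cD}\le n/k\le2Ke^{cD}$, then

$$P\{\text{fewer than }k\text{ marked indexes have }h_i=0\}\le\alpha p,\tag{12}$$

$$E\Big\{\min\Big(1,\ \tfrac1k\,\#\{\text{marked }i:\ h_i\le\gamma,\ N_i>4\alpha p\}\Big)\Big\}\le\alpha p.\tag{13}$$

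## Appendix

*Proof of Lemma 1:* For $l\in\mathbb Z$, let $Y_l$ be a maximal subset of $\{x:2^l\le m(x)<2^{l+1}\}$ whose points are more than $2r$ apart. The balls $B(y,r)$, $y\in Y_l$, are disjoint and have mass at least $2^l$. A bounded set therefore contains finitely many points of $Y_l$, and none when $l$ is large. Order the countable set $Y=\bigcup_lY_l$ linearly so that $Y_l$ precedes $Y_{l'}$ when $l>l'$. Then ii) holds for $Y$.

We seek $Z\subseteq Y$ such that, for each $y\in Y$,

$$y\in Z\iff\text{no point of }Z\text{ strictly preceding }y\text{ lies in }B(y,6r).\tag{14}$$

Each of these conditions involves finitely many points. Any finitely many of them can be met by deciding on the points involved one at a time, in order. By compactness of $\{0,1\}^Y$, all can be met at once. Properties i) and ii) follow.

If $2^l\le m(x)<2^{l+1}$, then $x$ is within $2r$ of some $y\in Y_l$. By (14), $y$ is within $6r$ of some $z\in Z$ with $z\preceq y$. Every $z'\preceq z$ has $m(z')\ge2^l>m(x)/2$. ∎

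*Proof of Lemma 2:* Take $Z$ from Lemma 1. Every nonempty bounded subset of $Z$ has a first point. For $b\ge8$, let $F_b(x)$ be the first point of $Z\cap B(x,br)$. Inclusion of balls gives

$$F_{b+v}(y)\preceq F_b(x)\quad\text{if }d(x,y)\le vr,\tag{15}$$

and Lemma 1 iii) gives

$$m(z)\ge m(x)/2\quad\text{if }z\preceq F_8(x).\tag{16}$$

Join each $z\in Z$ to $F_{13}(z)$ whenever these points differ. In this graph each point has at most one earlier neighbor. There is no cycle, since the last point of a cycle would have two. We can thus color $Z$ with 0 and 1 so that $z$ and $F_{13}(z)$ have different colors unless they coincide.

Define $\pi^a(y)$ by two clauses.

1. If a point $z\in Z$ of color $a$ lies in $B(y,2r)$, it is unique, and $\pi^a(y)=z$.
2. Otherwise, $\pi^a(y)$ is the first $z\in Z$ that either lies in $B(y,9r)$, or has color $a$ and lies in $B(y,17r)$.

These maps are Borel and satisfy i).

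Fix $x$, and let $y\in B(x,r)$. By (15),

$$F_{10}(x)\preceq F_9(y)\preceq F_8(x).\tag{17}$$

The ball $B(x,3r)$ contains at most one point of $Z$. Under clause 1, $\pi^a(y)$ is that point. Under clause 2, $\pi^a(y)\preceq F_8(x)$ and $\pi^a(y)\in B(x,18r)$. Lemma 1 ii) now gives ii).

For iii), put $w=F_{13}(z_0)$ if $B(x,3r)$ contains a point $z_0\in Z$, and put $w=F_{10}(x)$ otherwise. In both cases,

$$w\preceq F_{10}(x),\qquad d(x,w)\le16r.$$

Let $a$ be the color of $w$. We claim that for every $y\in B(x,r)$, the point $z=\pi^a(y)$ has color $a$ and satisfies $z\preceq w$.

If clause 1 applies, then $z=z_0$. Both $z_0$ and $w=F_{13}(z_0)$ have color $a$, so $z=w$.

If clause 2 applies, then $w$ is among the points allowed by that clause, so $z\preceq w\preceq F_9(y)$ by (17). If $z\in B(y,9r)$, then also $F_9(y)\preceq z$, and $z=w$. If not, $z$ has color $a$ by definition. This proves the claim.

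Since $z\preceq F_8(x)$, (16) gives $m(z)\ge m(x)/2$. Since $z$ has color $a$, clause 1 gives $\pi^a\equiv z$ on $B(z,2r)$. ∎

*Proof of Lemma 3:* Put

$$\beta=\alpha+p<\tfrac12,\qquad H=-\beta\log\beta-(1-\beta)\log(1-\beta),\qquad\delta=\alpha^2p^2/2,\qquad c=H+\delta.$$

Choose $0<\gamma\le\alpha p$ so that $(e/(\beta\gamma))^\gamma\le e^\delta$.

Let $\Pi=P\{h_1=0\mid W\}$. Call $W$ *typical* if $|D^{-1}\log\Pi+H|\le\delta/2$ and at most $2pD$ of its letters equal 1. By the law of large numbers, the probability that $W$ is typical tends to 1 as $D\to\infty$. Condition on a typical $W$.

The number of marked indexes with $h_i=0$ is binomial, with mean $n\Pi/K\ge ke^{\delta D/2}$. When $e^{\delta D/2}\ge2$, Chebyshev's inequality shows that it is less than $k$ with probability at most $4e^{-\delta D/2}$.

Changing one bit multiplies the probability of a pattern by at most $1/\beta$. Hence

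$$P\{h_i\le\gamma\mid W\}\le\Pi\sum_{l\le\gamma D}\binom Dl\beta^{-l}\le\Pi\,(\beta\gamma)^{-\gamma D}(1+\gamma)^D\le\Pi e^{\delta D}.$$

The expected number of marked indexes with $h_i\le\gamma$ is therefore at most $2ke^{5\delta D/2}$.

Now condition also on the pattern of $W_i$, and assume $h_i\le\gamma$. Among the positions at which $W$ has the letter 1, at most $\gamma D\le\alpha pD$ carry the letter 2 in $W_i$. At the others, the letters of $W_i$ are independent. They equal 1 with probability $p/\beta\le\alpha$, and 0 otherwise. The number of these 1's has mean at most $2\alpha pD$, so Hoeffding's inequality bounds the conditional probability of $N_i>4\alpha p$ by $e^{-2\alpha^2p^2D}=e^{-4\delta D}$.

Both left sides in (12) and (13) are thus at most $P\{W\text{ is not typical}\}+4e^{-\delta D/2}$. This depends only on $\alpha,p,D$, and tends to 0 as $D\to\infty$. ∎

*Proof of Theorem 2:* Apply Lemma 2 with $r=s_j$ to obtain $Z_j$, $\pi_j^0$ and $\pi_j^1$. Fix $a$, omit it from the notation, and put

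$$q_{j,l}=\pi_j\circ\pi_{j+1}\circ\dots\circ\pi_l,\qquad l\ge j.$$

Since $17s_j+18s_{j+1}=18s_j$, induction gives $d(x,q_{j,l}(x))\le18s_j$. Since $18s_{j+1}=s_j$, all the points $q_{j,l}(x)$, $l\ge j$, lie in the finite set $\pi_j(B(x,s_j))$.

Call $z\in Z_j$ *recurrent for $x$ at level $j$* if $q_{j,l}(x)=z$ for infinitely many $l$. For fixed $z$ and $j$, this is a Borel condition on $x$. By finiteness, recurrent points exist at every level, and $\pi_j$ maps those at level $j+1$ onto those at level $j$.

Fix an enumeration of each $Z_j$. Let $q_0(x)$ be the first recurrent point at level 0 in this enumeration. For $j\ge0$, let $q_{j+1}(x)$ be the first recurrent point at level $j+1$ that $\pi_j$ maps to $q_j(x)$. For $j<0$, put $q_j=\pi_j\circ q_{j+1}$. Restoring $a$, we have Borel maps with

$$q^a_j=\pi^a_j\circ q^a_{j+1},\qquad d(x,q^a_{j+1}(x))\le s_j\qquad(j\in\mathbb Z).\tag{18}$$

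Let $\mathcal P_j^a$ consist of the nonempty level sets of $q_j^a$. By (18) these partitions are nested, and their cells have diameter at most $2s_{j-1}=36s_j$.

Given $x$ and $j$, take $a$ from Lemma 2 iii), and let $z=q_j^a(x)$. By (18), $z\in\pi_j^a(B(x,s_j))$. Hence $\mu(B(z,s_j))\ge\mu(B(x,s_j))/2$, and $\pi_j^a\equiv z$ on $B(z,2s_j)$. Every $y\in B(z,s_j)$ has $q^a_{j+1}(y)\in B(z,2s_j)$, and so $q_j^a(y)=z$. Thus $Q_j^a(x)\supseteq B(z,s_j)$, which proves (6). ∎

*Proof of Theorem 4:* We construct $(\mu,\Gamma)$ at random and show that some realization works. Assume $\epsilon\le1/2$.

*Step 1: The constants.* Call the positive integers *stages*. Divide them into consecutive intervals $G_1,G_2,\dots$, called *rounds*, where

$$\alpha_g=2^{-g}\epsilon,\qquad|G_g|=\lceil\alpha_g^{-2}\rceil,\qquad p_g=(1-\alpha_g)/|G_g|.$$

When a stage $t\in G_g$ is under discussion, we write $\alpha=\alpha_g$ and $p=p_g$, and $\gamma,c,D_*$ are the corresponding constants of Lemma 3. Put

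$$\tau_t=\gamma/(2C^2),\qquad a_1=1,\qquad b_t=\tau_ta_t/4,\qquad a_{t+1}=b_t/(4C^2).$$

Each term of $a_1,b_1,a_2,b_2,\dots$ is at most a quarter of the preceding one, and

$$b_t+\sum_{t'>t}(a_{t'}+b_{t'})\le\tau_ta_t,\qquad b_{t'}>\gamma a_t\quad(t'<t).\tag{19}$$

In each round, working from the last stage to the first, choose positive integers $D_t\ge D_*$ that decrease with $t$ so quickly that

$$\sum_{t'\in G_g,\ t'<t}a_{t'}D_t/D_{t'}\le\tau_ta_t\qquad(t\in G_g).\tag{20}$$

Next define $n_t$ and $J_t$ recursively. Put $K_t=J_1\cdots J_{t-1}$, with $K_1=1$, and let $n_t$ be the least $n$ with $n/k_n\ge K_te^{cD_t}$. Since $k_n$ is nondecreasing, $n/k_n$ starts at 1 and increases by at most 1 at each step. Therefore

$$K_te^{cD_t}\le n_t/k_{n_t}\le2K_te^{cD_t}.\tag{21}$$

Choose an integer $J_t\ge(m_{n_t}+1)^2/(\alpha p)$. Then $J_t\ge2$, and $n_t\to\infty$.

*Step 2: The random distribution.* Let $\Omega=\prod_t\{1,\dots,J_t\}$, with the uniform product measure. Its elements are *paths* $u=(u_1,u_2,\dots)$. We make three kinds of random choices, all independently.

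- For each round $g$, with first stage $t_0$, choose a uniform random ordering of the *positions* $1,\dots,D_{t_0}$. For $t\in G_g$, let $\Lambda_t$ be the set of the first $D_t$ positions in this ordering. Let $l_g$ be the very first position.
- For each $t\in G_g$, attach to each finite path $(u_1,\dots,u_t)$ one independent *color* for each position of the round. A color equals 0 with probability $\alpha_g$, and equals each element of $G_g$ with probability $p_g$.
- For each $t\ge1$, attach to each finite path $(u_1,\dots,u_{t-1})$ a uniform *mask* in $\{0,1\}^{D_t}$.

For a position $l$ of round $g$, let $t$ be the last stage of the round with $l\in\Lambda_t$. Define $\kappa_g(u,l)$ to be the color at position $l$ attached to $(u_1,\dots,u_t)$.

For $t\in G_g$, list the bits $I_{[\kappa_g(u,l)\in\{0,t\}]}$, $l\in\Lambda_t$, in the numerical order of $l$. Add to this list, modulo 2, the mask of $(u_1,\dots,u_{t-1})$, and call the result $\xi_t(u)\in\{0,1\}^{D_t}$.

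Identify $S$ with the orthogonal sum of the spaces $\mathbb R^{D_t}\oplus\mathbb R^{J_t}$. With $e_1,e_2,\dots$ denoting unit coordinate vectors, put

$$\Phi(u)=\Big(\sqrt{a_t/D_t}\;\xi_t(u),\ \sqrt{b_t/2}\;e_{u_t}\Big)_{t\ge1}.$$

If $H_t(u,u')$ is the fraction of coordinates in which $\xi_t(u)$ and $\xi_t(u')$ differ, then

$$\|\Phi(u)-\Phi(u')\|^2=\sum_t\big(a_tH_t(u,u')+b_tI_{[u_t\ne u'_t]}\big).\tag{22}$$

Each $\xi_t$ depends on finitely many coordinates of $u$, so $\Phi$ is continuous. By (22) it is injective. The image $\mu$ of the measure on $\Omega$ is thus nonatomic and has compact support. Let

$$\Gamma=\bigcup_g\Phi\big(\{u:\kappa_g(u,l_g)=0\}\big).$$

This is a countable union of compact sets, and $E\{\mu(\Gamma)\}\le\sum_g\alpha_g=\epsilon$.

*Step 3: The selection at one stage.* Fix $t\in G_g$, and write $n=n_t$, $k=k_n$, $m=m_n$. Let $X=\Phi(u^0)$ and $X_i=\Phi(u^i)$, where the paths $u^0,\dots,u^m$ are independent, uniform, and independent of the choices in Step 2. Probabilities now refer to all of this randomness and to $V$.

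Let $\Delta$ be the event that $u^0_t,\dots,u^m_t$ are distinct. By the choice of $J_t$, $P\{\Delta^c\}\le\alpha p$.

Associate with $u^i$ a word on the positions $l\in\Lambda_t$. Its letter at $l$ is 0, 1 or 2 according as $\kappa_g(u^i,l)$ is 0, $t$ or neither. Call these words $W$ for $i=0$, and $W_i$ for $i\ge1$. Mark $i$ if $u^i$ and $u^0$ agree in their first $t-1$ coordinates.

The colors on $\Lambda_t$ are read from finite paths of length at least $t$, and on $\Delta$ these are different for different $i$. The event $\Delta$ involves only the $t$th coordinates. Hence, conditionally on $\Delta$, the words and marks are distributed as in Lemma 3, with $D=D_t$ and $K=K_t$. By (21) the lemma applies.

Suppose that $i$ is marked. Then $u^i$ and $u^0$ use the same masks at all stages up to $t$. At the stages $t'$ of earlier rounds, $H_{t'}(u^0,u^i)=0$. At the stages $t'<t$ of round $g$, their colors agree outside $\Lambda_t$, so $H_{t'}(u^0,u^i)\le D_t/D_{t'}$. Also $H_t(u^0,u^i)=h_i$. By (19), (20) and (22),

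$$a_th_i\le\|X-X_i\|^2\le a_th_i+2\tau_ta_t.\tag{23}$$

If $i$ is not marked, then $\|X-X_i\|^2>\gamma a_t$ by (19).

Suppose that at least $k$ marked indexes $i\le n$ have $h_i=0$. By (23), the squared distance to the $k$th nearest neighbor is at most $2\tau_ta_t$. Every selected index then has $\|X-X_i\|^2\le2C^2\tau_ta_t=\gamma a_t$. It is therefore marked and has $h_i\le\gamma$. From (12) and (13) we conclude that

$$E\Big\{\frac1k\sum_{i\text{ selected}}N_i\ \Big|\ \Delta\Big\}\le6\alpha p.\tag{24}$$

*Step 4: The position $l_g$ is hidden.* Let $\mathcal F$ be the $\sigma$-algebra generated by

1. the variable $V$, the paths $u^0,\dots,u^m$, the sets $\Lambda_{t'}$ for $t'\le t$, and all colors and masks attached to finite paths of length less than $t$;
2. the colors $\kappa_g(u^i,l)$ for $0\le i\le m$ and $l\in\Lambda_t$;
3. the vectors $\xi_{t'}(u^i)$ for $0\le i\le m$ and $t'>t$.

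Items 1 and 2 determine $\xi_{t'}(u^i)$ for $t'\le t$. Thus $X,X_1,\dots,X_m$ and the selected indexes are $\mathcal F$-measurable.

Given item 1, $l_g$ is uniform on $\Lambda_t$. Now condition on item 1 and on all the random orderings, and assume $\Delta$. The colors in item 2 are independent and have their original distribution. The vectors in item 3 use masks attached to distinct finite paths of length at least $t$. They are therefore uniform, independent of each other, and independent of item 2.

On $\Delta$, the conditional distribution of items 2 and 3 consequently depends on item 1 alone. It follows that on $\Delta$, $l_g$ is still uniform on $\Lambda_t$ given $\mathcal F$. In other words, on $\Delta$,

$$P\{\kappa_g(u^0,l_g)=t,\ \kappa_g(u^i,l_g)\ne0\mid\mathcal F\}=N_i.$$

Let $T_n$ be the fraction of the selected points that lie outside $\Gamma$. A point $X_i\notin\Gamma$ has $\kappa_g(u^i,l_g)\ne0$. By (24) and the bound on $P\{\Delta^c\}$,

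$$E\{T_{n_t}\,I_{[\kappa_g(u^0,l_g)=t]}\}\le7\alpha_gp_g.\tag{25}$$

*Step 5: Conclusion.* Let $\bar T_n(x)$ be the expectation of $T_n$ given the choices of Step 2 and $X=x$. For $x=\Phi(u)\notin\Gamma$, the color $t(g,x)=\kappa_g(u,l_g)$ is a stage of $G_g$. Summing (25) over $t\in G_g$, and then over $g$, gives

$$E\Big\{\int_{\Gamma^c}\sum_g\bar T_{n_{t(g,x)}}(x)\,\mu(dx)\Big\}\le7\sum_g\alpha_g<\infty.$$

The integral is thus finite with probability one. Since $E\{\mu(\Gamma)\}\le\epsilon$, we also have $\mu(\Gamma)\le\epsilon$ with positive probability. Fix a realization with both properties.

For almost all $x\notin\Gamma$, we have $\bar T_{n_{t(g,x)}}(x)\to0$ and $n_{t(g,x)}\to\infty$ as $g\to\infty$. At such an $x$ the true label is 0, and the rule decides 1 whenever $T_n<1/2$. Markov's inequality gives $r_n(x)\ge1-2\bar T_n(x)$. Hence $\limsup_nr_n(x)=1$. ∎
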